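# Exact Welfare Guarantees for Large Peer-to-Peer Systems With Power-Law Congestion Costs

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider an excludable public good whose utility is proportional to $Q^\alpha$ and whose cost, when $m$ of $n$ peers take part, is proportional to $m^\delta Q^\beta$, where $\alpha<\beta$ and $0<\delta\le1$. Preferences are private, independent and drawn from a common regular distribution. Courcoubetis and Weber stated that a fixed fee is asymptotically optimal in this model, and gave an argument for $\delta=1$. We show that the statement fails for every $\delta\in(0,1)$. The fraction of second-best welfare that a fixed fee guarantees as $n\to\infty$ is exactly $(\beta s^{\alpha/\beta}-\alpha s)/(\beta-\alpha)$, where $s=\delta(\beta-\alpha)/(\beta-\delta\alpha)$. No mechanism that is truthful, individually rational and cost-covering in every realization guarantees more. On particular distributions, however, such mechanisms can do far better than a fixed fee. For fixed $\delta<1$, the largest factor they can gain is $(1-\delta+o(1))\gamma/\ln\gamma$ as $\gamma=\beta/(\beta-\alpha)\to\infty$. Finally, if the density is Lipschitz and the generalized hazard rate is nondecreasing, then a fixed fee is optimal to within a factor $1+O(1/n)$.**

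***Index Terms*—Budget balance, congestion, dominant strategies, excludable public goods, mechanism design, peer-to-peer (P2P).**

## I. Introduction

How much does the designer of a large peer-to-peer (P2P) system lose by asking every participant for the same fixed contribution? If the loss is substantial, can a more elaborate mechanism recover it, without risking a deficit and without relying on the peers' beliefs about one another? We answer these questions for systems in which each new participant adds to the cost, but by less than the previous one did.

Courcoubetis and Weber [1] showed that a fixed fee loses almost nothing when the cost is independent of the number $m$ of peers who join. They also introduced a congestion model, in which a system of size $Q$ has utility and cost

$$u(Q)=AQ^\alpha,\qquad c(m,Q)=Bm^\delta Q^\beta. \tag{1}$$

Their Theorem 2 asserts, for every $\delta>0$, that the optimal mechanism beats a fixed fee by a factor of only $1+O(1/\sqrt n)$. The argument they give concerns $\delta=1$, which is their model of wireless peering. In their footnote 4 they propose exponents $0<\delta<1$ for file sharing within neighborhoods. They observe there that the Lagrangian method is no longer justified, and leave the case open.

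We show that the assertion is false throughout this range. The planner can gain by randomizing between a system that makes a profit and one that makes a loss. Over regular distributions of preferences, the worst-case limiting fraction of optimal welfare obtained by a fixed fee is exactly

$$\Gamma=\frac{\beta s^{\alpha/\beta}-\alpha s}{\beta-\alpha},\qquad\text{where } s=\frac{\delta(\beta-\alpha)}{\beta-\delta\alpha}. \tag{2}$$

This equals 1 at $\delta=1$ and is less than 1 for $0<\delta<1$. It can be arbitrarily small.

Our main result is that the same limit applies to every *ex-post* mechanism, meaning one that is truthful, individually rational and cost-covering in every realization. Thus the fixed fee has the best worst-case guarantee in this class. The reason is that an ex-post mechanism can move money between its outcomes in only one direction, from large $Q$ to small $Q$.

Transfers in the permitted direction, or at constant $Q$, can still be very valuable. We construct a deterministic ex-post mechanism in which each peer is offered one of two prices, chosen by a modular sum of the other peers' reports. On suitable regular distributions it beats every fixed fee by a factor that is unbounded as $\alpha/\beta\to1$. We determine the largest possible factor asymptotically, including its constant. Lastly, we give a hazard rate condition under which the conclusion of [1] holds for all $0<\delta\le1$, with the better rate $O(1/n)$.

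These are worst-case results. The distributions in our examples depend on $\alpha,\beta,\delta$, though not on $n$, and their values range over many scales. We do not treat $\delta>1$.

Section II sets out the model and our basic bound. Section III gives the exact guarantee and a numerical example. Section IV describes the modular mechanism, and Section V the hazard rate condition. Section VI concludes. The proofs are in Appendices I–VI.

### A. Related Work

The asymptotic optimality of fixed fees for an excludable public good is due to Hellwig [2] and Norman [3], and the rates to [1]. Schmitz [4] allows distribution costs and congestion for an indivisible good, and shows that a monopolist with many customers can use posted prices. That lotteries can help in nonconvex second-best problems is an old idea; see Stiglitz [5]. Our contribution is the exact size of the gain in model (1), and the extent to which ex-post mechanisms can capture it.

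With independent types, ex-ante budget balance can be made ex post without altering the allocation or the interim payments [6], [7]; see also [1, Theorem 3]. Footnote 2 of [1] remarks that one may instead make the incentive and rationality constraints ex post. Theorem 2 below gives the cost of asking for all three in model (1).

The cost-sharing literature has logarithmic lower bounds for truthful mechanisms [8] and for Bayesian ones [9]. These concern social cost, and compare it with the first best. We compare welfare with the second best, for a fixed distribution, as $n\to\infty$.

We use Myerson's payment formula [10] and the revenue curves of Bulow and Roberts [11]. Pareto distributions, a piece of which appears in our examples, are familiar worst cases for pricing with power costs [12]. The modular mechanism is inspired by the use of hat-guessing games to derandomize auctions, due to Aggarwal *et al.* [13]. Here the device moves revenue from one outcome to another.

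## II. A Public Good Model With Congestion

### A. Mechanisms

We assume (1), with $A,B>0$, $0<\alpha\le1\le\beta$, $\alpha<\beta$ and $0<\delta\le1$. Peer $i$ values admission at $\theta_iu(Q)$. The parameters $\theta_1,\dots,\theta_n$ are private and independent, with distribution $F$ on $[0,1]$. We call $F$ *regular* if it has a density $f$ bounded away from zero and

$$g(\theta)=\theta-\frac{1-F(\theta)}{f(\theta)}$$

is nondecreasing. These are the distributional assumptions of [1], and we make them throughout. Put

$$r=\frac\beta\alpha,\qquad \gamma=\frac{r}{r-1},\qquad \rho=\frac\delta r,\qquad \tau=s^{1/\gamma}. \tag{3}$$

Note that $r-1=1/(\gamma-1)$ and $s=\rho(r-1)/(1-\rho)\le1$.

Call $v=u(Q)$ the *quality*. By choosing the unit of money, as a function of $n$, we may take the cost to be $n(m/n)^\delta v^r$. This does not affect ratios of welfares.

A mechanism maps the reports, and possibly a public coin, to a quality $v$, admissions $\pi_i\in\{0,1\}$ and payments $p_i$. Here $m=\sum_i\pi_i$, and $v=0$ if $m=0$. Costs and payments are assumed integrable. The welfare per capita is

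$$E\Big[\frac vn\sum_i\pi_i\theta_i-\Big(\frac mn\Big)^\delta v^r\Big]. \tag{4}$$

We compare two values.

- The *second best* $\Phi_n$ is the supremum of (4) subject to Bayesian incentive compatibility, interim individual rationality, and expected payments that cover expected cost.
- The *ex-post optimum* $\Psi_n\le\Phi_n$ is the supremum of (4) over ex-post mechanisms. In these, for every profile and every value of the coin, truthful reporting is optimal for each peer, each net benefit is nonnegative, and the payments at least cover the cost.

Our upper bounds allow payments of either sign. In our constructions payments are nonnegative, and only admitted peers make them.

### B. Clubs and Fixed Fees

For $q\in[0,1]$, let

$$t(q)=F^{-1}(1-q),\qquad R(q)=q\,t(q),\qquad W(q)=\int_0^q\frac{R(y)}{y}\,dy.$$

Then $W(q)=E[\theta\,1\{\theta\ge t(q)\}]$ and $R(q)=E[g(\theta)1\{\theta\ge t(q)\}]$. The revenue curve $R$ is concave, and $W-R$ is nonnegative and nondecreasing.

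The *club* $(q,v)$ offers quality $v$ at the fee $t(q)v$, and so attracts a fraction $q$ of the peers. Its limiting welfare and profit are

$$S(q,v)=vW(q)-q^\delta v^r,\qquad P(q,v)=vR(q)-q^\delta v^r. \tag{5}$$

The value of the best fixed fee is

$$\Phi^*=\max\{S(q,v):P(q,v)\ge0\}>0. \tag{6}$$

This is the limiting problem of [1], with the cost suggested in its footnote 4. In our units it does not depend on $n$.

It is convenient to set $x=R(q)/q^\rho$, $w=W(q)/q^\rho$ and $z=vq^\rho$. Then $0\le x\le w$, and

$$S=zw-z^r,\qquad P=zx-z^r. \tag{7}$$

Substituting $y=z^{r-1}$ gives

$$\Phi^*=\max\{y^{\gamma-1}(w(q)-y):\ 0<q\le1,\ 0\le y\le x(q)\}. \tag{8}$$

Define $\xi(y)=\max_{z\ge0}(zy-z^r)=(y^+/r)^\gamma/(\gamma-1)$. For a constant $\lambda\ge0$,

$$\max_v\,\{S+\lambda P\}=(1+\lambda)\,\xi\Big(\frac{w+\lambda x}{1+\lambda}\Big). \tag{9}$$

Multiplying $R$ by $c>0$ and $v$ by $c^{\gamma-1}$ multiplies both $S$ and $P$ by $c^\gamma$. We may therefore rescale $R$ freely when comparing clubs.

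*Lemma 1:* If a lottery over finitely many clubs has $EP\ge0$, then $\Phi_n\ge ES$ for all $n$. In particular, $\Phi_n\ge\Phi^*$. Moreover, $\liminf_n\Psi_n\ge\Phi^*$.

### C. A Multiplier That Depends on Quality

For a function $\lambda(\cdot)$, let

$$L(\lambda)=\sup_{q,v}\,\{S(q,v)+\lambda(v)P(q,v)\}. \tag{10}$$

*Lemma 2:* If $\lambda$ is nonnegative, bounded and nondecreasing, then $\Psi_n\le L(\lambda)+O(1/\sqrt n)$. If $\lambda$ is a nonnegative constant, then also $\Phi_n\le L(\lambda)+O(1/\sqrt n)$.

Both lemmas are proved in Appendix I. Constants in error terms involving $n$ may depend on $F$, $\lambda$ and the exponents.

The second part of Lemma 2 is the usual Lagrangian bound. The first part is what separates ex-post mechanisms from Bayesian ones. It rests on the fact that, under dominant strategies, an admitted peer cannot lower the quality by raising his report.

## III. The Exact Guarantee

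### A. What a Fixed Fee Achieves

*Theorem 1:* For every regular $F$ and $0<\delta\le1$,

$$\Phi^*\le\Phi_n\le\Phi^*/\Gamma+O(1/\sqrt n).$$

The proof is in Appendix II. At $\delta=1$ we recover the bound of [1].

### B. No Ex-Post Mechanism Guarantees More

*Theorem 2:* Let $0<\delta<1$ and $\epsilon>0$. There is a regular $F$ such that, for all sufficiently large $n$,

$$\max\{\Phi^*,\Psi_n\}\le(\Gamma+\epsilon)\,\Phi_n.$$

Consequently, taking infima over regular distributions,

$$\inf_F\,\liminf_n\frac{\Phi^*}{\Phi_n}=\inf_F\,\liminf_n\frac{\Psi_n}{\Phi_n}=\Gamma<1.$$

The proof is in Appendix III. The population it uses has a few enthusiasts, with large and widely dispersed values, and many ordinary peers, with small and nearly equal values. A club of enthusiasts creates much more value than a fee can collect, so its budget holds its quality down. A club of almost everyone can collect almost all the value it creates, and has money to spare. A lottery lets the second club subsidize the first. But the first has the higher quality, and so Lemma 2 denies this subsidy to ex-post mechanisms.

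The lottery is truthful and individually rational in every realization, and covers its cost on average. By the result of [6], [7] quoted above, it could instead be made to cover its cost in every realization, with interim incentive and rationality constraints and unrestricted payments. The loss in Theorem 2 therefore comes from imposing the three ex-post requirements together.

The public coin is not essential. The lottery in the proof has strictly positive expected profit, so for large $n$ the report of one peer, who is never admitted, can serve as the coin.

### C. A Numerical Example

Take utility proportional to $\sqrt Q$ and cost proportional to $\sqrt m\,Q$. Then $r=\gamma=2$, $s=1/3$ and $\Gamma=2/\sqrt3-1/3\approx0.821$.

In the limit of our construction, scaled so that $\Phi^*=1$, the enthusiasts' club has $(x,w)\approx(0.577,2.309)$ and the large club has $(x,w)=(2,2)$. Each can produce welfare 1 if it must pay its own way.

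Now run each at $z=1$. The first has welfare $1.309$ and loses $0.423$. The second has welfare 1 and profit 1. Choosing the first with probability $0.703$ breaks even, and gives welfare $1.217\approx1/\Gamma$. Other values of $\Gamma$ are as follows.

| | $\delta=1$ | $\delta=0.9$ | $\delta=0.5$ | $\delta=0.1$ |
|---|---|---|---|---|
| $\alpha/\beta=0.5$ | 1 | 0.991 | 0.821 | 0.406 |
| $\alpha/\beta=0.9$ | 1 | 0.841 | 0.337 | 0.074 |

From (2), $\Gamma=\Theta(\delta^{\alpha/\beta})$ as $\delta\to0$. For fixed $\delta<1$,

$$\frac1\Gamma\sim\frac{1-\delta}{\delta}\cdot\frac{\gamma}{\ln\gamma}\qquad\text{as }\gamma\to\infty. \tag{11}$$

## IV. Improving on a Fixed Fee Ex Post

One might now expect a fixed fee to be asymptotically optimal among ex-post mechanisms for each $F$. The empirical distribution of values is almost known, and every outcome must cover its own cost. The next theorem shows that this expectation is wrong, and by how much.

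*Theorem 3:* Fix $0<\delta<1$. As $\gamma\to\infty$,

$$\sup_{F\text{ regular}}\ \limsup_{n}\frac{\Psi_n}{\Phi^*}=(1-\delta+o(1))\frac{\gamma}{\ln\gamma}.$$

The lower bound is achieved by deterministic mechanisms that use one nonzero quality and two prices.

By (11), the largest ex-post gain over a fixed fee is asymptotically $\delta$ times the largest Bayesian gain.

To describe the mechanism, fix $0<q_1<q_2<1$, a quality $v$ and an integer $k\ge2$. Write $t_j=t(q_j)$, $P_j=P(q_j,v)$ and $T=vq_1(t_1-t_2)$. Suppose that

$$0<-P_2<\min\{T,\ (k-1)P_1\}. \tag{12}$$

Choose $\phi$ so that $-P_2<(k-1)\phi T<\min\{T,(k-1)P_1\}$. For each $j=1,\dots,k-1$, give the label $\ell_i=j$ to $\lfloor\phi n\rfloor$ peers. Give the label 0 to the rest.

Call a peer *high* if $\theta_i\ge t_1$, *middle* if $t_2\le\theta_i<t_1$, and *low* otherwise. Let $N$ be the sum, modulo $k$, of the labels of the high peers. For a small $\epsilon>0$, call a profile *viable* if at least $(q_1-\epsilon)n$ peers are high. Call it *open* if it is viable and

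1. $N=0$;
2. for each $j\ne0$, the number of high peers with label $j$ is within $\epsilon n$ of $\phi q_1n$;
3. the number of peers who are not low is within $\epsilon n$ of $q_2n$.

*The modular mechanism:* If the profile is not viable, admit nobody. Otherwise provide quality $v$ and admit the high peers. Admit the middle peers as well if the profile is open. An admitted peer pays $t_2v$ if the profile would be open were he to report middle, and pays $t_1v$ otherwise.

*Lemma 3:* Suppose (12) holds and $\epsilon$ is sufficiently small. Then the modular mechanism is an ex-post mechanism for all large $n$, and its welfare tends to $(1-1/k)S(q_1,v)+S(q_2,v)/k$.

Each peer is offered the low price about one time in $k$, as he would be in a public lottery. However, a high peer with a nonzero label gets this offer only when the system is closed to middle peers. When the system is open, and needs the money, he pays in full.

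Lemma 3 is proved in Appendix IV, and Theorem 3 in Appendix V.

## V. When a Fixed Fee Is Asymptotically Optimal

The examples above need two distinct clubs that are both worth running. A standard condition from pricing theory [14] rules this out.

*Theorem 4:* Suppose $F$ is regular, $f$ is Lipschitz, and the generalized hazard rate $\theta f(\theta)/(1-F(\theta))$ is nondecreasing. Then, for every $0<\delta\le1$,

$$1\le\Phi_n/\Phi^*\le1+O(1/n).$$

The proof is in Appendix VI. The last hypothesis holds whenever the hazard rate is nondecreasing, as it is for the uniform distribution. Under these hypotheses, Theorem 4 improves the rate in [1, Theorem 2] even at $\delta=1$.

## VI. Conclusion

When cost grows as a fractional power of the number of participants, regularity of preferences no longer makes a fixed fee asymptotically optimal. Its guarantee is exactly $\Gamma$, and no ex-post mechanism has a better one. For particular populations, ex-post mechanisms can nevertheless improve on it by an arbitrarily large factor when $\alpha/\beta$ is near 1.

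We have not determined the limiting value of $\Psi_n$ for every $F$, and Theorem 3 is sharp only as $\gamma\to\infty$. Our ex-post bounds also do not cover mechanisms that are truthful only on average over their coin.

## Appendix I: Proofs of Lemmas 1 and 2

*Proof of Lemma 1:* Draw a club $(q,v)$ and post its fee. This is truthful and individually rational in every realization. Given the club, the expected value and revenue per capita are $vW(q)$ and $vR(q)$. By Jensen's inequality, the expected cost per capita is at most $q^\delta v^r$. This proves the first claim.

For the last claim, let $(q,v)$ attain (6). Admit the $m$ peers who report at least $t(q)$, provide quality

$$v_m=\min\big\{v,\ [t(q)(m/n)^{1-\delta}]^{\gamma-1}\big\},$$

and charge each of them $t(q)v_m$. An admitted peer gets $(\theta_i-t(q))v_m$, so the mechanism is truthful and individually rational. The second term in the minimum ensures that the cost is covered. Since $P(q,v)\ge0$ and $m/n\to q$, we have $v_m\to v$ in probability. By bounded convergence the welfare tends to $\Phi^*$. ■

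*Proof of Lemma 2:* We first show that an ex-post mechanism satisfies

$$E\Big[\lambda(v)\Big(\frac vn\sum_i\pi_ig(\theta_i)-\Big(\frac mn\Big)^\delta v^r\Big)\Big]\ge0. \tag{13}$$

Fix the coin and the reports of all peers but $i$. Regard $v$, $p_i$ and $a=\pi_iv$ as functions of his report $\theta$. Truthfulness and individual rationality imply [10] that $a$ is nondecreasing and

$$p_i(\theta)\le\theta a(\theta)-\int_0^\theta a(y)\,dy.$$

If $y<\theta$ and $a(y)>0$, then peer $i$ is admitted at both reports, and so $v(\theta)=a(\theta)\ge a(y)=v(y)$. Hence $\lambda(v(\theta))a(y)\ge\lambda(v(y))a(y)$ whenever $y<\theta$. By Fubini's theorem,

$$\int\lambda(v)p_i\,dF\le\int\lambda(v)\theta a\,dF-\int_0^1\lambda(v(y))a(y)(1-F(y))\,dy=\int\lambda(v)\,g\,a\,dF.$$

Multiplying the cost-covering constraint by $\lambda(v)$ and taking expectations now gives (13). For constant $\lambda$, the same calculation with interim allocations and payments gives (13) for Bayesian mechanisms.

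Let $D_n$ be the supremum distance between $F$ and the empirical distribution function. The Dvoretzky–Kiefer–Wolfowitz inequality [15] states that $\Pr(D_n>y)\le2e^{-2ny^2}$. Thus $ED_n^2=O(1/n)$.

The empirical and true means of a bounded monotone function differ by at most $D_n$ times the length of its range. Let $h$ be bounded and nondecreasing, and put $q=m/n$ and $c=h(t(q))$. Then

$$\frac1n\sum_i\pi_ih(\theta_i)\le qc+\frac1n\sum_i(h(\theta_i)-c)^+\le E[h(\theta)1\{\theta\ge t(q)\}]+O(D_n), \tag{14}$$

where the last expectation is over $\theta\sim F$ with $q$ held fixed.

Add (13) to (4). If $v\le1$, apply (14) with $h(\theta)=\theta$ and with $h=g$. This bounds the integrand by $L(\lambda)+O(D_n)$. If $v>1$, then, since $g(\theta)\le\theta\le1$, the integrand is at most $(1+\lambda(v))(qv-q^\delta v^r)\le0\le L(\lambda)$. Taking expectations completes the proof. ■

## Appendix II: Proof of Theorem 1

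Rescale $R$ so that $\Phi^*=\xi(r)=1/(\gamma-1)$. Then $\xi(y)=(y/r)^\gamma\Phi^*$ for $y\ge0$. Define

$$b(y)=y+\frac{y^{1-\gamma}}{\gamma-1}.$$

This function is convex and decreasing on $(0,1]$, with $b(1)=r$ and $b(\tau)=\tau/\rho$.

We can write (2) as $\Gamma=\gamma\tau^{\gamma-1}-(\gamma-1)\tau^\gamma$, which increases strictly from 0 to 1 as $\tau$ does. In particular, $\Gamma<1$ when $\delta<1$. Also,

$$\frac1\Gamma=\frac{b(\tau)-\tau}{r-\tau}=\frac{\tau/\rho-\tau}{r-\tau}. \tag{15}$$

*Lemma 4:* With this scaling, $w(q)\le b(\min\{x(q),1\})$ whenever $x(q)>0$, and $w(q)\le\tau/\rho$ for all $q$.

*Proof:* For the first claim, take $y=\min\{x,1\}$ in (8). For the second, note that $w(0+)=0$ and $qw'=x-\rho w$. So $w$ attains its maximum at a point of $(0,1]$, and at that point $x\ge\rho w$. If the maximum exceeded $\tau/\rho$, we would have $x>\tau$ there. The first claim would then give $w\le b(\tau)=\tau/\rho$, a contradiction. ■

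*Proof of Theorem 1:* Let $\lambda=1/\Gamma-1\ge0$. By (15), $\tau/\rho+\lambda\tau=(1+\lambda)r$. We claim that $w+\lambda x\le(1+\lambda)r$ for every $q$.

- If $x\le\tau$, this follows from $w\le\tau/\rho$.
- If $\tau\le x\le1$, then $w+\lambda x\le b(x)+\lambda x$. The right side is convex in $x$, and is at most $(1+\lambda)r$ at both $x=\tau$ and $x=1$.
- If $x\ge1$, then $x\le w\le r$.

By (9), $L(\lambda)\le(1+\lambda)\xi(r)=\Phi^*/\Gamma$. Now apply Lemmas 1 and 2. ■

## Appendix III: Proof of Theorem 2

We specify examples by their revenue curves. A *template* is a concave nondecreasing function $R_0$ on $[0,1]$ that equals $Mq$ near 0, for some $M>0$. We define $t,W,S,P,\Phi^*$ and $L$ for a template by the same formulas as before, starting from $t(q)=R_0(q)/q$.

*Lemma 5:* Let $R_0$ be a template, and for $\eta>0$ let

$$R_\eta(q)=\min\{R_0(q),(1-q)/\eta\}+\eta q(1-q).$$

Up to scale, $R_\eta$ is the revenue curve of a regular distribution. As $\eta\to0$, the values of $t$, $S$ and $P$ at any club with $q<1$ tend to those of the template. Moreover, $\limsup\Phi^*_\eta\le\Phi_0^*$, and $\limsup L_\eta(\lambda)\le L_0(\lambda)$ for bounded $\lambda\ge0$.

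*Proof:* The function $t_\eta=R_\eta/q$ is Lipschitz, has slope at most $-\eta$, and falls from $M+\eta$ to 0. After division by $M+\eta$, it therefore defines a distribution on $[0,1]$ whose density is bounded above and away from zero. We have $g(t(q))=R_\eta'(q)/(M+\eta)$, using one-sided derivatives at kinks. Since $R_\eta$ is concave, $g$ is nondecreasing.

Next, $t_\eta\to t_0$ on $[0,1)$, and $t_\eta\le t_0+\eta\le(1+\eta/R_0(1))t_0$. This gives convergence at each club, and by scaling it gives the bound on $\Phi^*_\eta$. Finally,

$$S_\eta+\lambda P_\eta\le S_0+\lambda P_0+(1+\sup\lambda)\eta v,$$

and the left side is nonpositive for $v\ge(M+\eta)^{\gamma-1}$. ■

*Proof of Theorem 2:* For small $a>0$, let

$$R_0(q)=\begin{cases}\tau a^{2(\rho-1)}q,&0\le q\le a^2,\\ \tau q^\rho,&a^2\le q\le a,\\ \tau a^\rho+r(q-a),&a\le q\le1.\end{cases}$$

This is a template once $\tau\rho a^{\rho-1}\ge r$. In what follows, $o(1)$ refers to $a\to0$ and is uniform over clubs. Since $R_0(q)\le\tau q^\rho+rq$,

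$$x(q)\le\tau+rq^{1-\rho},\qquad w(q)\le\tau/\rho+rq^{1-\rho}. \tag{16}$$

For $q\ge a$ we also have $W(q)\le\tau a^\rho(1/\rho+\ln(1/a))+rq$. Hence

$$w(q)\le r+o(1)\qquad\text{for }q\ge\sqrt a. \tag{17}$$

*The ex-post bound:* Let $v_0=a^{-\rho/4}$. Put $\lambda(v)=0$ for $v<v_0$, and $\lambda(v)=1/s-1$ for $v\ge v_0$.

Suppose $v<v_0$. If $q\ge\sqrt a$, then $S\le\xi(r)+o(1)$ by (17). If $q<\sqrt a$, then $z\le a^{\rho/4}$, and so $S\le zw=o(1)$ by (16).

Suppose $v\ge v_0$. If $z^{r-1}>\tau/\rho+r$, then both $S$ and $P$ are negative. Otherwise $q^\rho=z/v=o(1)$, and (16) gives $x\le\tau+o(1)$ and $w\le\tau/\rho+o(1)$. Since $s/\rho+1-s=r$ and $\tau^\gamma=s$, (9) gives

$$S+\lambda P\le\frac1s\,\xi\big(r\tau+o(1)\big)=\xi(r)+o(1).$$

Thus $L_0(\lambda)\le\xi(r)+o(1)$.

*The lottery:* At $q=a$ we have $(x,w)\to(\tau,\tau/\rho)$. At $q=1-a$ we have $(x,w)\to(r,r)$. Choose the first with probability $p=(r-1)/(r-\tau)$, and the second otherwise. In both cases set the quality so that $z$ takes the same fixed value in $(0,1)$.

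Then $Ex\to1$. By (15), $E(w-x)\to p(\tau/\rho-\tau)=\xi(r)/\Gamma$. So, by (7),

$$EP\to z-z^r>0,\qquad ES\to z-z^r+z\,\xi(r)/\Gamma.$$

Now choose $z$ close to 1, then $a$ small, and then $\eta$ small in Lemma 5. We obtain a regular distribution for which $EP>0$ and $L(\lambda)<(\Gamma+\epsilon)ES$, where the argument of $\lambda$ is rescaled along with $v$. Since $\Phi^*\le L(\lambda)$, Lemmas 1 and 2 give the first assertion. The second follows from it, together with Theorem 1 and Lemma 1. ■

## Appendix IV: Proof of Lemma 3

*Incentives:* Fix the reports of all peers but $i$. If the profile is open when $i$ reports middle, then it is viable when he reports high. In this case he is admitted exactly when $\theta_i\ge t_2$, and pays $t_2v$. Otherwise, either he is admitted exactly when $\theta_i\ge t_1$, and pays $t_1v$, or he is never admitted. In each case he faces an offer that he cannot influence. So the mechanism is truthful and individually rational.

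*Open profiles:* A high peer with a nonzero label would change $N$ by reporting middle, so he pays $t_1v$. By conditions 2 and 3, the profit per capita is at least $P_2+(k-1)\phi T-O(\epsilon)$. This is positive for small $\epsilon$.

*Other viable profiles:* Suppose a high peer $i$ pays only $t_2v$. Then $\ell_i=N$. Also $\ell_i\ne0$, because changing a peer with label 0 from middle to high leaves an open profile open. So all peers who pay $t_2v$ have the same nonzero label. Applying condition 2 to the open profile in which $i$ reports middle, we see that there are at most $(\phi q_1+\epsilon)n+1$ of them.

With $q=m/n\ge q_1-\epsilon$, the profit per capita is therefore at least

$$(vt_1q-q^\delta v^r)-\phi T-O(\epsilon+1/n).$$

The term in parentheses is convex in $q$, vanishes at 0, and equals $P_1-O(\epsilon)>0$ at $q_1-\epsilon$. It is therefore increasing beyond that point. Since $\phi T<P_1$, the profit is positive for small $\epsilon$ and large $n$. Profiles that are not viable have no cost.

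*Welfare:* Viability and conditions 2 and 3 hold with probability tending to 1. The number of high peers with label 1 is binomial with parameters $\lfloor\phi n\rfloor$ and $q_1$. Its residue modulo $k$ tends to the uniform distribution and is independent of the reports of peers with other labels. Hence the profile is open with probability tending to $1/k$. The law of large numbers and bounded convergence give the stated limit. ■

## Appendix V: Proof of Theorem 3

In this appendix, $o(1)$ and $\sim$ refer to $\gamma\to\infty$ with $\delta$ fixed. Note that $\rho\to\delta$.

### A. Lower Bound

Fix $a>0$ so small that $a^{1-\delta}<\delta$ and $(2a)^\delta<1-\delta$. Let $\sigma=(\gamma\ln\gamma)^{-1/\gamma}$, so that $1-\sigma\sim(\ln\gamma)/\gamma$.

Let $R_0$ be continuous, equal to $a^{2(\rho-1)}q$ on $[0,a^2]$, affine on $[a^2,a]$, and equal to $\sigma q^\rho$ on $[a,1]$. In the limit, the two affine pieces are chords of the strictly concave function $q^\delta$. So $R_0$ is a template for large $\gamma$. Since $R_0\le q^\rho$, we have $x\le1$ and $w\le1/\rho$.

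*Fixed fees:* We bound the objective in (8). If $y\le\sigma$, it is at most $\sigma^{\gamma-1}/\rho=o(1/\gamma)$. If $q\le a^2$, then $w-y\le1-y$.

In the remaining case, $a^2<q<a$ and $x(q)\ge y>\sigma$. Write $\omega=\ln(q/a^2)$. On $[a^2,a]$ we have

$$x=\kappa e^{(1-\rho)\omega}+(1-\kappa)e^{-\rho\omega},$$

where $0<\kappa\le a^{1-\rho}$, because the slope of $R_0$ there is at most $a^{\rho-1}$. Thus $x$ is convex in $\omega$, and it equals $\sigma$ at $q=a$. At any fixed interior point of $[a^2,a]$, its limit is less than 1, so it is eventually below $\sigma$. By convexity, $x(q)>\sigma$ forces $\omega=o(1)$. It follows that

$$1-y\ge1-x\ge(\delta-a^{1-\delta}-o(1))\,\omega.$$

From $x\le1$ and $w(a^2)=1$ we also get

$$w\le e^{-\rho\omega}+(1-e^{-\rho\omega})/\rho\le1+(1-\rho)\omega.$$

Together these give $w-y\le(1+o(1))(1-y)/(\delta-a^{1-\delta})$. Since $\max_yy^{\gamma-1}(1-y)\sim1/(e\gamma)$, the three cases yield

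$$\Phi_0^*\le\frac{1+o(1)}{e\gamma(\delta-a^{1-\delta})}. \tag{18}$$

*The modular mechanism:* Take $q_1=a^2$, $q_2=1/2$ and $v=e^{-1}a^{-2\rho}$. Then $z_1=vq_1^\rho=1/e$, while $z_2=vq_2^\rho$ and $T$ tend to positive constants. By (7),

$$P_1=z_1(1-z_1^{r-1})\sim\frac1{e\gamma},\qquad -P_2=z_2(z_2^{r-1}-\sigma)\sim\frac{z_2\ln\gamma}{\gamma}.$$

So (12) holds for large $\gamma$, with $k=\lfloor-P_2/P_1\rfloor+2\sim ez_2\ln\gamma$.

We have $S(q_1,v)>0$ and $w(q_2)\ge\sigma(1-(2a)^\rho)/\rho$. The welfare in Lemma 3 is therefore at least

$$\frac{S(q_2,v)}k\ge\frac{1-\delta-(2a)^\delta-o(1)}{e\delta\ln\gamma}. \tag{19}$$

The inequalities in (12) are strict. So, for each large $\gamma$, Lemma 5 transfers (12), (18) and (19) to a regular distribution. Dividing (19) by (18), and noting that $a$ may be arbitrarily small, proves the lower bound.

### B. Upper Bound

Let $F$ be regular, and scale $R$ as in Appendix II. All estimates below are uniform in $F$. Put $h=1/(\rho\gamma)=1/(\delta(\gamma-1))$, and call a club *rich* if $P>\delta\Phi^*$.

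We first show that a rich club $(q_1,v_1)$ satisfies

$$w(q_1)\le e^h,\qquad R(q)\le e^hR(q_1)\ \text{ for all }q\ge q_1. \tag{20}$$

Since $\xi(x(q_1))>\delta\Phi^*$, we have $x(q_1)^\gamma>\delta r^\gamma\ge e\delta$. Lemma 4 then gives $w(q_1)\le b(\delta^{1/\gamma})=\delta^{1/\gamma}(1+h)\le e^h$.

Suppose the second part of (20) fails at $q$. As $t$ is decreasing, $q$ exceeds $q'=e^hq_1$. By concavity, $R\ge R(q_1)$ on $[q_1,q']$. With $y=e^{-1/\gamma}x(q_1)$, it follows that $x(q')\ge y$ and $w(q')\ge(1+h)y$. Then (8) gives $\Phi^*\ge hy^\gamma>h\delta=\Phi^*$, a contradiction. This proves (20).

Let $v_0$ be the supremum of the qualities of rich clubs, or 0 if there are none. It is finite, and by continuity no club with $v\ge v_0$ is rich. Fix $\epsilon>0$ and set

$$\Lambda=(1+\epsilon)\frac{1-\delta}{\delta}\frac{\gamma}{\ln\gamma},\qquad \lambda(v)=\begin{cases}1/\rho-1,&v<v_0,\\ \Lambda-1,&v\ge v_0.\end{cases}$$

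For large $\gamma$ this function is nondecreasing. We bound $S+\lambda P$ at an arbitrary club $(q,v)$.

*Case 1: $v<v_0$.* Choose a rich club $(q_1,v_1)$ with $v_1>v$. If $P\ge0$, then $P\le S\le\Phi^*$, and so $S+\lambda P\le\Phi^*/\rho$. If $P<0$ and $q\le q_1$, then

$$S+\lambda P\le v(W-R)(q)\le v_1(W-R)(q_1)\le S(q_1,v_1)\le\Phi^*.$$

If $q>q_1$, put $\omega=\ln(q/q_1)$. By (20), $R(q)\le e^hW(q_1)$ and $W(q)\le e^h(1+\omega)W(q_1)$. Hence

$$\rho w+(1-\rho)x\le e^{2h}(1+\rho\omega)e^{-\rho\omega}\le e^{2h},$$

and (9) gives $S+\lambda P\le e^{2/\rho}\Phi^*/\rho$. So throughout Case 1, $S+\lambda P=O(1)\,\Phi^*$ is an upper bound.

*Case 2: $v\ge v_0$ and $P\ge0$.* The club is not rich, so $S+\lambda P\le(1+\delta\Lambda)\Phi^*$.

*Case 3: $v\ge v_0$ and $P<0$.* Here $z>x^{\gamma-1}$, and

$$S+\lambda P=\Lambda(z\mu-z^r),\qquad\text{where }\mu=x+(w-x)/\Lambda.$$

If $\mu\le rx$, this expression is nonincreasing for $z\ge x^{\gamma-1}$. At $z=x^{\gamma-1}$ we have $P=0$, so it is at most $\Phi^*$.

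If $\mu>rx$, then $w-x>\Lambda x/(\gamma-1)$. By (8), $x^{\gamma-1}(w-x)\le1/(\gamma-1)$, and so $x^\gamma\le1/\Lambda$. Lemma 4 gives $w\le1/\rho$. Therefore

$$\mu\le\Big(1-\frac1\Lambda\Big)\Lambda^{-1/\gamma}+\frac1{\rho\Lambda}=1-\Big(\frac{\epsilon}{1+\epsilon}+o(1)\Big)\frac{\ln\gamma}\gamma.$$

Hence $S+\lambda P\le\Lambda\xi(\mu)\le\Lambda\mu^\gamma\Phi^*=o(\Lambda)\Phi^*$.

Combining the cases gives $L(\lambda)\le(\delta+o(1))\Lambda\Phi^*$. Since $\epsilon$ is arbitrary, Lemma 2 completes the proof. ■

## Appendix VI: Proof of Theorem 4

*Absence of a duality gap:* Under the hypotheses, $R'=g\circ t$ is Lipschitz. The elasticity

$$\nu(q)=\frac{qR'(q)}{R(q)}=1-\frac{1-F(t(q))}{t(q)f(t(q))}$$

is nonincreasing and less than 1 on $(0,1)$.

Let $K=W/R$, so that $qK'=1-K\nu$. We claim that $K'>0$. This is clear where $\nu\le0$. Elsewhere, concavity of $\ln R$ in $\ln q$ gives $R(y)\le R(q)(y/q)^{\nu(q)}$ for $y\le q$. The inequality is strict near 0, since $R(y)\le y$. Dividing by $y$ and integrating gives $K\nu<1$, as claimed.

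For a constant $\lambda\ge0$, put $J=(w+\lambda x)/(1+\lambda)$. Then

$$(1+\lambda)\,qJ'=x\,[1-\rho K+\lambda(\nu-\rho)].$$

The bracket is strictly decreasing, at a rate locally bounded away from zero, and tends to $-\infty$ as $q\to1$. Also $J(0+)=0$ and $J>0$. So $J$ has a unique maximizer $q_\lambda\in(0,1)$, with value $J^*$, and there is a $c>0$ such that

$$J(q)\le J^*-c(q-q_\lambda)^2\qquad\text{for all }q\in(0,1]. \tag{21}$$

By (9), a unique club maximizes $S+\lambda P$. It lies in $[0,1]^2$, so by uniqueness it varies continuously with $\lambda$. Its profit is positive for large $\lambda$, since $S\le1$ and some club has positive profit.

If its profit is nonnegative at $\lambda=0$, take $\lambda=0$. Otherwise take a $\lambda$ at which its profit is zero. In either case,

$$(1+\lambda)\xi(J^*)=L(\lambda)=\Phi^*. \tag{22}$$

*The rate:* Let $h(y)=[t(y)+\lambda g(t(y))]/(1+\lambda)$, which is nonincreasing and Lipschitz. Let $G_n$ be the empirical quantile function of the uniform variables $U_i=1-F(\theta_i)$, so that $|G_n(y)-y|\le D_n$. Define

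$$H(q)=\int_0^qh(y)\,dy=q^\rho J(q),\qquad H_n(q)=\int_0^qh(G_n(y))\,dy.$$

Then $nH_n(m/n)$ is the sum of the $m$ largest of the $h(U_i)$. Adding (13) to (4) and maximizing pointwise gives

$$\Phi_n\le(1+\lambda)E\xi(Y),\qquad\text{where }Y=\sup_{0<q\le1}H_n(q)/q^\rho.$$

Let $\Delta(q)=(H_n(q)-H(q))/q^\rho$. Since $|H_n'-H'|=O(D_n)$, there is a constant $C$ such that, for all $q$,

$$|\Delta(q)|\le CD_n,\qquad|\Delta(q)-\Delta(q_\lambda)|\le CD_n|q-q_\lambda|.$$

The second bound follows by differentiation when $q\ge q_\lambda/2$, and from the first, after enlarging $C$, otherwise. Using (21), we obtain

$$|Y-J^*|\le CD_n,\qquad Y-J^*\le\Delta(q_\lambda)+C^2D_n^2/(4c).$$

Moreover, $H_n(q)\le qh(q)+n^{-1}\sum_i(h(U_i)-h(q))^+$, and the right side has mean $H(q)$. Hence $E\Delta(q_\lambda)\le0$.

Finally, $Y$ is uniformly bounded, and $\xi$ is smooth and increasing near $J^*>0$. So, for some constant $C'$,

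$$E\xi(Y)\le\xi(J^*)+\xi'(J^*)E(Y-J^*)+C'E(Y-J^*)^2\le\xi(J^*)+O(1/n).$$

By (22), $\Phi_n\le\Phi^*+O(1/n)$. Lemma 1 gives $\Phi_n\ge\Phi^*$. ■

## References

[1] C. Courcoubetis and R. Weber, "Incentives for large peer-to-peer systems," *IEEE J. Sel. Areas Commun.*, vol. 24, no. 5, 2006.

[2] M. Hellwig, "Public-good provision with many participants," *Rev. Econ. Studies*, vol. 70, pp. 589–614, 2003.

[3] P. Norman, "Efficient mechanisms for public goods with use exclusions," *Rev. Econ. Studies*, vol. 71, pp. 1163–1188, 2004.

[4] P. W. Schmitz, "Monopolistic provision of excludable public goods under private information," *Public Finance*, vol. 52, pp. 89–101, 1997.

[5] J. E. Stiglitz, "Utilitarianism and horizontal equity: The case for random taxation," *J. Public Econ.*, vol. 18, pp. 1–33, 1982.

[6] P. Cramton, R. Gibbons, and P. Klemperer, "Dissolving a partnership efficiently," *Econometrica*, vol. 55, pp. 615–632, 1987.

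[7] T. Börgers and P. Norman, "A note on budget balance under interim participation constraints: The case of independent types," *Econ. Theory*, vol. 39, pp. 477–489, 2009.

[8] S. Dobzinski, A. Mehta, T. Roughgarden, and M. Sundararajan, "Is Shapley cost sharing optimal?" in *Proc. Symp. Algorithmic Game Theory*, 2008.

[9] H. Fu, B. Lucier, B. Sivan, and V. Syrgkanis, "Cost-recovering Bayesian algorithmic mechanism design," arXiv:1305.0598, 2013.

[10] R. B. Myerson, "Optimal auction design," *Math. Oper. Res.*, vol. 6, pp. 58–73, 1981.

[11] J. Bulow and J. Roberts, "The simple economics of optimal auctions," *J. Political Economy*, vol. 97, pp. 1060–1090, 1989.

[12] D. Bergemann, T. Heumann, and S. Morris, "The optimality of constant mark-up pricing," arXiv:2301.13827, 2023.

[13] G. Aggarwal, A. Fiat, A. V. Goldberg, J. D. Hartline, N. Immorlica, and M. Sudan, "Derandomization of auctions," in *Proc. ACM Symp. Theory of Computing*, 2005.

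[14] M. A. Lariviere, "A note on probability distributions with increasing generalized failure rates," *Oper. Res.*, vol. 54, pp. 602–604, 2006.

[15] P. Massart, "The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality," *Ann. Probab.*, vol. 18, pp. 1269–1283, 1990.
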